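\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[section]
\newtheorem{proposition}{\textbf{Proposition}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
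\DeclareMathOperator{\supp}{supp}

\title[On the converse of the convergence theorem for MFGs]{On the converse of the convergence theorem for first order mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the first order games of Fischer and Silva, with $C^2$ data and an absolutely continuous initial law. We determine, up to homeomorphism, which families of sets can be the sets of symmetric distributed Nash equilibria for $N=2,3,\dots$ players and the set of mean field equilibria of a single game. Besides existence, compactness and convergence along subsequences, there is exactly one constraint: some connected component of mean field equilibria is approached as $N\to\infty$. Lasry--Lions monotonicity adds only the uniqueness of the limit, and leaves the topology of each $N$-player set arbitrary. Smoothness of the couplings, with a bounded initial density, adds only finite dimensionality.
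\end{abstract}

\maketitle

{\small\noindent{\bf AMS-Subject Classification:} 49N80, 54H25, 91A06, 91A16.}

\section{Introduction}

This article determines how much can be added, at the topological level, to the convergence theorem of Fischer and Silva \cite{FS} for first order mean field games. Mean field games were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as a description of symmetric games with many players. In the setting of \cite{FS}, the dynamics are deterministic, the initial positions are independent with a common law, and strategies are \emph{distributed}: each player chooses a path knowing only her own position. The same data define a set $\cE_N$ of symmetric Nash equilibria for every $N\geq2$ and a set $\cE_\infty$ of mean field equilibria. It is shown in \cite{FS} that these sets are nonempty and that the sets $\cE_N$ accumulate only at points of $\cE_\infty$. See \cite{Fischer,Lacker} for such results with stochastic open-loop strategies.

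More is known under structural conditions. Cirant, Jackson and Redaelli \cite{CJR} compare distributed, open-loop and closed-loop equilibria quantitatively in monotone stochastic games. Lam and M\'esz\'aros \cite{LM} obtain uniqueness of distributed equilibria and convergence rates under displacement semimonotonicity, also for deterministic dynamics. Under the monotonicity condition of Lasry and Lions, $\cE_\infty$ is a single point, so that every sequence of $N$-player equilibria converges \cite[Remark 4.5]{FS}.

The limits of the theory have mostly been explored through particular models, with various notions of equilibrium. The work closest in aim to ours is that of Nutz, San Martin and Tan \cite{NST} on a game of optimal stopping. They show that mean field equilibria satisfying a transversality condition are limits of $N$-player equilibria while certain others are not, and they point out the lack of a general theory. Further examples and selection results are in \cite{CDFP,DF,CD}. In economics and in finite games, the corresponding question for one equilibrium set has been answered by realization theorems, such as those of Mas-Colell \cite{MasColell} and Datta \cite{Datta}.

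Here we prove a realization theorem for the whole family $(\cE_N)_{2\leq N\leq\infty}$. We work under the assumptions of \cite[Section 4]{FS}: the couplings are continuous in the measure and bounded in $C^2$ in space, and the initial law is absolutely continuous with compact support. We first show that the convergence theorem can be strengthened. There is always a connected component of $\cE_\infty$ whose distance to $\cE_N$ tends to zero (Proposition \ref{prop_component}). If the couplings are smooth and the initial density is bounded, then the dimension of $\cE_N$ is bounded independently of $N$, whether or not the value functions develop singularities (Proposition \ref{prop_dimension}). The first result adapts Kinoshita's theorem on essential components \cite{Kinoshita}. The second combines an $L^1$ estimate for optimal paths with a compactness argument familiar from the theory of invariant sets \cite{MalletParet}.

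Our main result, Theorem \ref{main}, states that there are no other topological constraints. Take any nonempty compact sets $K_N$, $2\leq N\leq\infty$, in a metric space, such that $K_N$ eventually enters every neighborhood of $K_\infty$ and its distance to one fixed component of $K_\infty$ tends to zero. Then there are a game on the real line and a single homeomorphism that carries $K_N$ onto $\cE_N$ for every $N$. If $K_\infty$ is a point, the game can be chosen monotone. If the dimensions of the $K_N$ are bounded, it can be chosen smooth. For instance, in a monotone game the number of symmetric $N$-player equilibria can be any function of $N$ with positive integer values. The initial density in these examples is an indicator function that depends on the family $(K_N)$. We do not treat games that are monotone and smooth at the same time, nor asymmetric equilibria.

For one map, prescribing the fixed point set is classical, and we start from the construction of Robbins \cite{Robbins}. As in universality results for finite games, auxiliary players carry out the intermediate computations. The difficulty is that all the $N$-player games are averages of the same coupling, and that the prescribed equilibria are degenerate. A term designed for one value of $N$ must therefore leave the other games exactly unchanged. We achieve this with a smooth functional whose mean over an empirical measure vanishes unless the sample has exactly one point (Lemma \ref{lem_counter}). Monotonicity is then restored by convex terms whose effect on the equilibria can be computed exactly and compensated.

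Section \ref{sect_sets} contains the notation, the assumptions and the facts that we use from \cite{FS}. The necessary conditions are proved in Section \ref{sect_necessary}. In Section \ref{sect_converse} we construct the games and obtain the characterization in Theorem \ref{main}. Some consequences are collected in Corollary \ref{cor}.

\section{The equilibrium sets}\label{sect_sets}

We write $\cP_1(\RR^d)$ for the probability measures with finite first moment, $d_1$ for the Monge--Kantorovich distance, $\sharp$ for push-forwards, and $\langle\varphi,\mu\rangle:=\int\varphi\,\dd\mu$. Given $T>0$, let $\Gamma:=C([0,T];\RR^d)$ and $e_t(\gamma):=\gamma(t)$. The index set $\cN:=\{2,3,\dots\}\cup\{\infty\}$ carries its usual compact topology. The distance between two sets is the infimum of the distances between their points.

A \emph{game} consists of $d$, $T$, a Lagrangian $L:\RR^d\times\RR^d\to\RR$, couplings $f,g:\RR^d\times\cP_1(\RR^d)\to\RR$ and an initial law $m_0$. Our standing assumption is assumption (A2) of \cite{FS}.

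\medskip\noindent
{\bf(A)} (i) $L$ is of class $C^2$ and bounded below. For some $c,C>0$ we have $\partial^2_{\alpha\alpha}L\geq cI_d$ and $L(\alpha,x)+|\partial_xL(\alpha,x)|\leq C(1+|\alpha|^2)$.\\
(ii) $f$ and $g$ are continuous, and $f(\cdot,\mu)$, $g(\cdot,\mu)$ are bounded in $C^2(\RR^d)$ by a constant $C_{f,g}$ independent of $\mu$.\\
(iii) $m_0$ is absolutely continuous and has compact support.
\medskip

We call a coupling $h$ \emph{smooth} if there are functions $h^{(k)}(x,\mu,y_1,\dots,y_k)$, $k\geq0$, with $h^{(0)}=h$, whose partial derivatives of all orders in $(x,y)$ are bounded and jointly continuous, and such that along every segment $\mu_u=\mu+u(\mu'-\mu)$
\[
\frac{\dd}{\dd u}h^{(k)}(x,\mu_u,y)=\langle h^{(k+1)}(x,\mu_u,y,\cdot),\mu'-\mu\rangle .
\]
We denote by $\|h\|_{(r)}$ the largest supremum norm of the partial derivatives of order at most $r$ of $h^{(0)},\dots,h^{(r)}$. The following additional assumptions will be considered separately.

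\medskip\noindent
{\bf(M)} For $h=f,g$ and all $\mu,\mu'$, we have $\langle h(\cdot,\mu)-h(\cdot,\mu'),\mu-\mu'\rangle\geq0$.\\[3pt]
{\bf(S)} $f$ and $g$ are smooth, and the density of $m_0$ is bounded.
\medskip

Let $F:\RR^d\times[0,T]\to\RR$ be continuous, and let $F(\cdot,t)$ and $G:\RR^d\to\RR$ be bounded in $C^2$ by $C_{f,g}$. Consider the problem of minimizing
\begin{equation}\label{control}
J(\gamma):=\int_0^T\big[L(-\dot\gamma,\gamma)+F(\gamma,t)\big]\dd t+G(\gamma(T))
\end{equation}
among the paths with $\gamma(0)=x$. We recall the following from \cite[Lemma 4.1 and Section 4.1]{FS} and \cite[Chapter 6]{CS}. Minimizers exist and solve the Euler--Lagrange equation. Their speed is at most a constant $C_0$ depending only on $L$, $T$ and $C_{f,g}$. For almost every $x$ the minimizer, denoted by $\gamma^x$, is unique. The convex conjugate $H(\xi,x)$ of $L(\cdot,x)$ is of class $C^2$.

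For $h=f,g$, set $h_\infty:=h$ and, for finite $N$,
\[
h_N(x,\mu):=\mathbf{E}\,h\Big(x,\frac1{N-1}\sum_{a=1}^{N-1}\delta_{Y_a}\Big),\qquad Y_1,\dots,Y_{N-1}\text{ independent with law }\mu .
\]
Let $\cM$ be the set of probability measures $m$ on $\Gamma$ that are concentrated on $C_0$-Lipschitz paths and satisfy $e_0\sharp m=m_0$. This set is convex and compact for $d_1$. For $N\in\cN$ and $m\in\cM$, let $B_N(m)\in\cM$ be the image of $m_0$ under $x\mapsto\gamma^x$ when $F(\cdot,t)=f_N(\cdot,e_t\sharp m)$ and $G=g_N(\cdot,e_T\sharp m)$. Define
\[
\cE_N:=\{m\in\cM\;|\;B_N(m)=m\}.
\]
By \cite[Section 4]{FS}, $\cE_\infty$ is the set of Lagrangian mean field equilibria, and for finite $N$ the set $\cE_N$ consists of the symmetric Nash equilibria in distributed strategies, randomized or not. Through $\rho(t)=e_t\sharp m$, the elements of $\cE_N$ correspond one to one to the solutions of
\[
\left.\begin{array}{l}
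-\partial_tu+H(\nabla u,x)=f_N(x,\rho(t)),\qquad u(\cdot,T)=g_N(\cdot,\rho(T)),\\[3pt]
\partial_t\rho-\mathrm{div}\big(\partial_\xi H(\nabla u,x)\rho\big)=0,\qquad\rho(0)=m_0.
\end{array}\right\}\tag{$MFG_N$}
\]

\begin{definition}
A \emph{configuration} is a family $(K_N)_{N\in\cN}$ of subsets of a metric space. We write $X:=\bigcup_{N\in\cN}K_N$. A game \emph{realizes} the configuration if some homeomorphism from $X$ onto $\bigcup_{N\in\cN}\cE_N$ maps $K_N$ onto $\cE_N$ for every $N\in\cN$.
\end{definition}

The relevant properties of a configuration are the following.

\medskip\noindent
{\bf(C1)} Every $K_N$ is nonempty and compact, and $\max_{\theta\in K_N}\dist(\theta,K_\infty)\to0$ as $N\to\infty$.\\[3pt]
{\bf(C2)} There is a connected component $\cC$ of $K_\infty$ such that $\dist(K_N,\cC)\to0$ as $N\to\infty$.
\medskip

Under {\bf(C1)} the space $X$ is compact. Hence {\bf(C1)} and {\bf(C2)}, taken together, are preserved by homeomorphisms of $X$.

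Dimension will always mean covering dimension. We use two facts from \cite{HW} about a compact metric space. If it is a countable union of compact sets that embed in $\RR^n$, its dimension is at most $n$. If its dimension is at most $n$, it embeds in $\RR^{2n+1}$.

\section{Necessary conditions}\label{sect_necessary}

Property {\bf(C1)} for $(\cE_N)$ is essentially contained in \cite[Proposition 2.1 and Theorem 3.1]{FS}. For {\bf(C2)} we follow the argument of \cite{Kinoshita}.

\begin{proposition}\label{prop_component}
Assume {\bf(A)}. Then $(\cE_N)_{N\in\cN}$ satisfies {\bf(C1)} and {\bf(C2)}.
\end{proposition}

\begin{proof}
Let $(N_k,m_k)\to(N,m)$ in $\cN\times\cM$. For $h=f,g$ and all $(x,t)$ we have $h_{N_k}(x,e_t\sharp m_k)\to h_N(x,e_t\sharp m)$. This is clear if $N_k$ is constant, and it is the law of large numbers in \cite[Lemma 4.2]{FS} if $N_k\to\infty$ through finite values. These functions are uniformly bounded and uniformly Lipschitz in $x$. By lower semicontinuity of the action, every uniform limit point of the corresponding minimizers $\gamma_k^x$ minimizes the limit problem. Hence $\gamma^x_k\to\gamma^x$ for almost every $x$, and $B_{N_k}(m_k)\to B_N(m)$. Thus each $B_N$ is continuous and, by compactness, $B_N\to B_\infty$ uniformly. Together with Schauder's theorem, this gives {\bf(C1)}.

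Suppose that {\bf(C2)} fails. Then every component of $\cE_\infty$ has a neighborhood that is disjoint from $\cE_N$ for infinitely many $N$. In a compact metric space, a component is the intersection of the clopen sets containing it. We can therefore split $\cE_\infty$ into finitely many compact sets $Z_a$ with pairwise disjoint open neighborhoods $U_a\subseteq\cM$, each of which is disjoint from $\cE_N$ for infinitely many $N$. Let $\lambda_a:\cM\to[0,1]$ be continuous, equal to $0$ outside $U_a$ and equal to $1$ on an open set $U_a'\supseteq Z_a$. There is $\delta>0$ such that $d_1(m,B_\infty(m))\geq\delta$ outside $\bigcup_aU'_a$. Choose $N_a$ with $U_a\cap\cE_{N_a}=\emptyset$ and $\sup_md_1(B_{N_a}(m),B_\infty(m))<\delta$, and consider
\[
B:=\Big(1-\sum_a\lambda_a\Big)B_\infty+\sum_a\lambda_aB_{N_a}.
\]
This is a continuous map of $\cM$ into itself. It has no fixed point in $U'_a$, where it equals $B_{N_a}$. It has none elsewhere, because $d_1(B(m),B_\infty(m))<\delta$. This contradicts Schauder's theorem.
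\end{proof}

An individual minimizer of \eqref{control} may jump when the costs are perturbed. On average over the starting point, however, the dependence is Lipschitz.

\begin{lemma}\label{lem_lipschitz}
Assume {\bf(A)} and $m_0\in L^\infty$. Let $\gamma^x$ and $\tilde\gamma^x$ be the minimizers of \eqref{control} for two pairs $(F,G)$ and $(\tilde F,\tilde G)$ as in Section \ref{sect_sets}. If $|\nabla F-\nabla\tilde F|\leq\eps$ and $|\nabla G-\nabla\tilde G|\leq\eps$ everywhere, then
\[
\int\|\gamma^x-\tilde\gamma^x\|_{C^1}\,\dd m_0(x)\leq C\eps,
\]
where $C$ depends only on $L$, $T$, $C_{f,g}$ and $m_0$.
\end{lemma}

\begin{proof}
We may assume $\eps>0$. Fix a nonnegative $\zeta\in C_c^\infty(\RR^d)$ with $\zeta\geq m_0$, and let $x\in\supp\zeta$. Denote by $u(x)$ the minimum of $J$ and set $\Delta:=\|\gamma^x-\tilde\gamma^x\|_{C^1}$. The momentum $P:=\partial_\alpha L(-\dot\gamma^x,\gamma^x)$ satisfies
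\[
\dot\gamma^x=-\partial_\xi H(P,\gamma^x),\qquad\dot P=\partial_xH(P,\gamma^x)-\nabla F(\gamma^x,t),\qquad P(T)=\nabla G(\gamma^x(T)).
\]
Consequently $p:=P(0)$ is the gradient at $0$ of $\RR^d\ni z\mapsto J(\gamma^x+z)$. Define $\tilde J$ and $\tilde p$ in the same way. Gronwall's lemma gives
\begin{equation}\label{gronwall}
\Delta\leq C_1\big(\max_i|p_i-\tilde p_i|+\eps\big).
\end{equation}
Since $\tilde J(\tilde\gamma^x)\leq\tilde J(\gamma^x)$, we have $J(\tilde\gamma^x)-u(x)\leq(J-\tilde J)(\tilde\gamma^x)-(J-\tilde J)(\gamma^x)\leq(T+1)\eps\Delta$. Using $\gamma^x+z$ and $\tilde\gamma^x-z$ as competitors, we get, for $|z|\leq1$,
\begin{align*}
u(x+z)&\leq u(x)+p\cdot z+C_2|z|^2,\\
u(x-z)&\leq u(x)-\tilde p\cdot z+C_2\big(\eps\Delta+\eps|z|+|z|^2\big).
\end{align*}
Set $D_z(x):=2u(x)-u(x+z)-u(x-z)+2C_2|z|^2$. The first inequality, applied to $\pm z$, shows that $D_z\geq0$. The sum of the two gives
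\[
(\tilde p-p)\cdot z\leq D_z(x)+C_2\eps(\Delta+|z|).
\]
Let $A:=2C_1C_2$. If $A\eps>1$ the lemma is trivial, because $\Delta$ is bounded. Otherwise take $z=\pm z_i$, where $z_i$ is $A\eps$ times the $i$-th basis vector. Together with \eqref{gronwall}, this yields
\[
\Delta\leq C\Big(\eps+\eps^{-1}\sum_{i=1}^dD_{z_i}(x)\Big).
\]
Finally, $\int D_z\,\dd m_0\leq\int D_z\zeta\,\dd x\leq C|z|^2$, as we see by moving the second difference from the bounded function $u$ onto $\zeta$. The result follows.
\end{proof}

\begin{proposition}\label{prop_dimension}
Assume {\bf(A)} and {\bf(S)}. Then there is $n$ such that every $\cE_N$, $N\in\cN$, embeds in $\RR^n$. In particular, $\bigcup_{N\in\cN}\cE_N$ has finite dimension.
\end{proposition}

\begin{proof}
Let $\cT$ be the set of $\varphi\in C^2(\RR^d)$ with $\varphi(0)=0$, $|\nabla\varphi|\leq1$ and $|\nabla^2\varphi|\leq1$. For $h=f,g$ we claim that
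\[
|\nabla h_N(x,\mu)-\nabla h_N(x,\tilde\mu)|\leq C\sup_{\varphi\in\cT}\langle\varphi,\mu-\tilde\mu\rangle,
\]
with $C$ independent of $N$. For $N=\infty$ this follows from the definition of $h^{(1)}$. For finite $N$, the first and second derivatives of $(N-1)\nabla_xh(x,\frac1{N-1}\sum_a\delta_{y_a})$ with respect to any one $y_a$ are bounded by $C\|h\|_{(3)}$. The claim follows by replacing $\mu$ with $\tilde\mu$ in one variable at a time.

Let $m,\tilde m\in\cE_N$ have paths $\gamma^x,\tilde\gamma^x$, and set
\[
\delta:=\int\|\gamma^x-\tilde\gamma^x\|_{C^1}\dd m_0(x),\qquad\Theta(\varphi,t):=\langle\varphi,e_t\sharp m-e_t\sharp\tilde m\rangle.
\]
The claim and Lemma \ref{lem_lipschitz} give $\delta\leq C_3\sup_{\cT\times[0,T]}|\Theta|$. Let $D$ be a closed ball containing all $C_0$-Lipschitz paths that start in $\supp m_0$. Then $|\Theta(\varphi,t)|\leq\delta\sup_D|\nabla\varphi|$ for every $\varphi\in C^1$, and $\Theta(\varphi,\cdot)$ is $(1+C_0)\delta$-Lipschitz for $\varphi\in\cT$. Since $\cT$ is precompact in $C^1(D)$, there are pairs $(\varphi_a,t_a)$, $1\leq a\leq n$, independent of $N$, $m$ and $\tilde m$, such that
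\[
\sup_{\cT\times[0,T]}|\Theta|\leq\max_a|\Theta(\varphi_a,t_a)|+\frac{\delta}{2C_3}.
\]
Hence $\delta\leq2C_3\max_a|\Theta(\varphi_a,t_a)|$. The continuous map $m\mapsto(\langle\varphi_a,e_{t_a}\sharp m\rangle)_{a\leq n}$ is therefore injective on the compact set $\cE_N$.
\end{proof}

\section{Games with prescribed equilibria}\label{sect_converse}

We now prove the converse statements. We first describe the sets $K_N$ by countable systems of equations that involve only sums of functions of one variable. We then introduce the functional that separates the different values of $N$. Finally, we build a game in which each unknown is the displacement of a group of players.

\subsection{Reduction to a countable system}

Let $\cW$ be the set of smooth functions $W:\RR\to\RR$ with $W(t+\pi)=-W(t)$. Fix a smooth cutoff function with values in $[0,1]$, supported in $(-\pi/2,\pi/2)$ and equal to $1$ on $[-1,1]$. For smooth $F:\RR\to\RR$, let $F^\flat\in\cW$ coincide on $[-\pi/2,\pi/2]$ with the product of $F$ and this cutoff. Set $\Lambda:=\mathrm{id}^\flat$, so that $|\Lambda|\leq2$ and $\Lambda(t)=t$ on $[-1,1]$.

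Let $I$ be $\{1,\dots,n\}$ or $\{1,2,\dots\}$. We regard $[-1,1]^I$ as a subset of $\TT:=(\RR/2\pi\ZZ)^I$, with the metric $\sup_i2^{-i}\dist(\theta_i,\theta_i')$. Let $\cZ$ be the set of $k\in\ZZ^I$ with finitely many nonzero entries, and let $\omega(k):=\prod_i(1+2^i|k_i|)^2$. Then
\[
\sum_{k\in\cZ}\frac1{\omega(k)}<\infty,\qquad\omega(k)\geq2\sum_i|k_i|,\qquad\omega(k+k')\leq\omega(k)\omega(k').
\]
Denote by $\cF$ the algebra of real functions $v(\theta)=\sum_{k\in\cZ}\hat v(k)e^{\ii k\cdot\theta}$ such that $\|v\|_r:=\sum_k|\hat v(k)|\omega(k)^r$ is finite for all $r$. It contains every smooth function of finitely many coordinates.

We will use the following diagonal principle: given countably many nonnegative sequences $(C_{b,r})_b$, there are arbitrarily small $c_b>0$ with $\sum_bc_bC_{b,r}<\infty$ for every $r$. For example, let $K\subseteq\TT$ be compact. There are smooth functions $\chi_b\geq0$, $b\geq1$, each depending on finitely many coordinates and with support disjoint from $K$, whose positivity sets cover $\TT\setminus K$. Hence $K$ is the zero set of a function $\sum_bc_b\chi_b\in\cF$ with values in $[0,1/32]$.

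\begin{lemma}\label{lem_maps}
Let $(K_N)$ satisfy {\bf(C1)} and {\bf(C2)}.\smallskip\\
{\rm(i)} Suppose that $X\subseteq[-\frac14,\frac14]^I$. Then there are maps $V^N:\TT\to[-1,1]^I$, $N\in\cN$, with components in $\cF$, such that $K_N=\{\theta\in[-1,1]^I\;|\;V^N(\theta)=\theta\}$ and
\begin{equation}\label{fast}
\sum_{N<\infty}3^N\|V_i^N-V_i^\infty\|_r<\infty\qquad\text{for all }i\text{ and }r.
\end{equation}
{\rm(ii)} Suppose that $K_\infty$ is a point. Then $X$ can be embedded in $[-\frac14,\frac14]^I$, with $I$ infinite, so that the conclusion of {\rm(i)} holds with $V^\infty=0$ and, for each $i$, $V_i^N=0$ for all but finitely many $N$.
\end{lemma}

\begin{proof}
Let $\Lambda_0$ be smooth and $2\pi$-periodic, with $|\Lambda_0|\leq\frac34$, $\Lambda_0(t)=t$ for $|t|\leq\frac12$, and $t(t-\Lambda_0(t))>0$ for $\frac12<|t|\leq1$. Let $\tilde\phi_N\in\cF$ have values in $[0,1/32]$ and zero set $K_N$.

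(i) We look for maps of the form
\begin{equation}\label{form}
V_i^N(\theta)=\Lambda_0(\theta_i)+\phi_N(\theta)Y_i^N(\theta),\qquad\phi_N,\,Y_i^N\in\cF,\quad0\leq\phi_N\leq\tfrac1{16},\quad|Y_i^N|\leq4.
\end{equation}
Suppose that $\phi_N$ has zero set $K_N$. Suppose also that, on $[-1,1]^I$, the field $Y^N$ vanishes only at one point $p^N\in K_N$ and satisfies $\theta_iY_i^N(\theta)\leq0$ whenever $|\theta_i|>\frac12$. Then every fixed point of $V^N$ lies in $[-\frac12,\frac12]^I$. There the fixed point equation reads $\phi_NY^N=0$, so its solution set is $K_N$.

Choose $p^\infty\in\cC$ and set $Y_i^\infty(\theta):=p_i^\infty-\Lambda(\theta_i)$. By {\bf(C2)}, there are $p^N\in K_N$ and $\delta_N\to0$ with $\dist(p^N,\cC)<\delta_N$. Let $n_N:=n$ if $I$ is finite and $n_N:=N$ otherwise, and let $\Pi_N$ be the projection on the first $n_N$ coordinates. Let $O_N$ be the set of points of $(-\frac12,\frac12)^{n_N}$ at distance less than $\delta_N$ from $\Pi_N\cC$, for the weighted metric above. This open set is connected, because it contains the connected set $\Pi_N\cC$ and is a union of convex sets that meet it. Hence there is a smooth diffeomorphism $\Phi_N$ of $\RR^{n_N}$, equal to the identity outside a compact subset of $O_N$, with $\Phi_N(\Pi_Np^N)=\Pi_Np^\infty$. Take also $\vartheta_N\in C_c^\infty(O_N;[0,1])$ with $\vartheta_N(\Pi_Np^N)=1$. Extend $\Phi_N-\mathrm{id}$ and $\vartheta_N$ periodically, and set
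\[
Y_i^N(\theta):=Y_i^\infty(\theta)+\begin{cases}-(\Phi_N-\mathrm{id})_i(\Pi_N\theta)&\text{if }i\leq n_N,\\ \vartheta_N(\Pi_N\theta)\,(p_i^N-p_i^\infty)&\text{if }i>n_N.\end{cases}
\]
On $[-1,1]^I$, the first $n_N$ components vanish only if $\Pi_N\theta=\Pi_Np^N$, and in that case the others equal $p_i^N-\theta_i$. The bound on $Y^N_i$ and the sign condition follow from $O_N\subseteq(-\frac12,\frac12)^{n_N}$. Moreover, $Y^N$ differs from $Y^\infty$ only within distance $\max(\delta_N,\pi2^{-N})$ of $\cC$.

Let $(\chi_b)$ be the functions associated above with $K=K_\infty$. Let $\mathcal{B}_N$ be the set of $b$ such that $\supp\chi_b$ meets $K_N\cup\{Y^N\neq Y^\infty\}$. By {\bf(C1)} and the previous paragraph, each $b$ belongs to only finitely many $\mathcal{B}_N$. For small $c_b,c_N'>0$, define
\[
\phi_\infty:=\sum_bc_b\chi_b,\qquad\phi_N:=c'_N\tilde\phi_N+\sum_{b\notin\mathcal{B}_N}c_b\chi_b .
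\]
These functions have the required zero sets, and
\[
V^N-V^\infty=c_N'\tilde\phi_NY^N-\sum_{b\in\mathcal{B}_N}c_b\chi_bY^\infty .
\]
The sum in \eqref{fast} is thus at most
\[
\sum_Nc_N'3^N\|\tilde\phi_NY_i^N\|_r+\sum_bc_b\|\chi_bY_i^\infty\|_r\sum_{N:\,b\in\mathcal{B}_N}3^N.
\]
By the diagonal principle, we can choose the coefficients so that \eqref{fast} and \eqref{form} hold.

(ii) Choose continuous functions $\theta_i:X\to[0,\frac14]$, $i\geq1$, that separate points, each of them vanishing near $K_\infty$. Use them as coordinates, so that $K_\infty=\{0\}$. Let $I_N$ be the set of $i$ such that $\theta_i$ does not vanish identically on $K_N$. Then $I_\infty=\emptyset$ and, by {\bf(C1)}, each $i$ belongs to only finitely many $I_N$. Pick $p^N\in K_N$ and set
\[
V_i^N(\theta):=\Lambda_0(\theta_i)+\tilde\phi_N(\theta)\big(p_i^N-\Lambda(\theta_i)\big)\quad\text{if }i\in I_N,\qquad V_i^N:=0\quad\text{otherwise}.
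\]
Every point of $K_N$ is fixed. As before, a fixed point lies in $[-\frac12,\frac12]^I$ and either satisfies $\tilde\phi_N(\theta)=0$ or equals $p^N$.
\end{proof}

\begin{proposition}\label{prop_system}
Let $(K_N)$ satisfy {\bf(C1)} and {\bf(C2)}. There are a countable set $\cJ$, weights $w_j>0$ with $\sum_{j\in\cJ}w_j=\frac14$, functions $W^N_{jl}\in\cW$ with $W_{jj}^N=0$, and a continuous injection $\tau:X\to\RR^{\cJ}$ such that, for every $N\in\cN$, $\tau(K_N)$ is the set of solutions of
\begin{equation}\label{system}
t_j=\sum_{l\in\cJ}W^N_{jl}(t_l)\qquad\text{for all }j\in\cJ .
\end{equation}
The numbers $S_{jl}(r):=\|W_{jl}^\infty\|_{C^r}+\sum_{N<\infty}3^N\|W_{jl}^N-W_{jl}^\infty\|_{C^r}$ satisfy
\begin{equation}\label{rows}
\sum_lS_{jl}(1)/w_l<\infty\qquad\text{for all }j\in\cJ .
\end{equation}
Each of the following can be arranged separately.\smallskip\\
{\rm(i)} If $K_\infty$ is a point, then $W_{jl}^\infty=0$ for all $j,l$.\smallskip\\
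{\rm(ii)} If $X$ has finite dimension, then there are $\bar\ell_j\in(0,w_j]$ such that
\begin{equation}\label{scales}
\sum_{j,l}\bar\ell_j\,w_j^{-r}\,\bar\ell_l^{\,-r}S_{jl}(r)<\infty\qquad\text{for all }r.
\end{equation}
\end{proposition}

\begin{proof}
In case (i) we use Lemma \ref{lem_maps}(ii). Otherwise we embed $X$ in $[-\frac14,\frac14]^I$, with $I$ finite in case (ii), and use Lemma \ref{lem_maps}(i). Let $\cJ$ be the disjoint union of $I$ and $\cZ$. Set $w_i:=c\,2^{-i}$ for $i\in I$ and $w_k:=c/\omega(k)$ for $k\in\cZ$, where $c$ normalizes the sum. Define
\[
W_{ki}^N:=\frac{k_i}{\omega(k)}\Lambda,\qquad W_{ik}^N:=\Big[t\mapsto\mathrm{Re}\big(\hat V_i^N(k)e^{\ii\omega(k)t}\big)\Big]^\flat,
\]
and let all other entries be zero. In case (i) we replace $W^N_{ki}$ by zero whenever $V_i^N=0$. This does not change the solutions of \eqref{system}, since the $i$-th equation then reads $t_i=0$.

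Given a solution $t$, set $\theta:=(\Lambda(t_i))_{i\in I}$. Then $t_k=k\cdot\theta/\omega(k)\in[-1,1]$, and hence $t_i=V_i^N(\theta)\in[-1,1]$. It follows that $\theta_i=t_i$ and $\theta\in K_N$. Conversely, for $\theta\in K_N$ the point $\tau(\theta):=(\theta,(k\cdot\theta/\omega(k))_k)$ is a solution.

For $j=k\in\cZ$, the sum in \eqref{rows} has finitely many nonzero terms, all of them finite. For $j=i\in I$, we use that
\[
S_{ik}(r)\leq C_r\,b_{ik}\,\omega(k)^r,\qquad b_{ik}:=|\hat V_i^\infty(k)|+\sum_{N<\infty}3^N|\hat V_i^N(k)-\hat V_i^\infty(k)|,
\]
and that $\sum_kb_{ik}\omega(k)^r<\infty$ for all $r$, by \eqref{fast}. This proves \eqref{rows}.

In case (ii) we have $S_{ki}(r)\leq C_r$, and $b_k:=\sum_ib_{ik}$ decays faster than any power of $w_k$. So there are integers $n_k\geq1$, tending to infinity as $k$ leaves finite sets, with $b_k\leq w_k^{n_k^2}$ for all but finitely many $k$. Set $\bar\ell_i:=w_i$ and $\bar\ell_k:=w_k^{n_k}$. The sum in \eqref{scales} is at most $C_r\sum_k\big(w_k^{n_k-r}+b_kw_k^{-r-rn_k}\big)$. All but finitely many terms of this series are at most $2w_k$, so it converges.
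\end{proof}

\subsection{A functional that detects a single player}

On the circle $\RR/4\pi\ZZ$, let $\nu_t$ be the uniform probability measure on $(t,t+\pi)\cup(t+2\pi,t+3\pi)$. It is invariant under translation by $2\pi$, and it is uniform modulo $\pi$. For $W\in\cW$,
\begin{equation}\label{read}
\langle W',\nu_t\rangle=\frac{W(t+\pi)-W(t)}{\pi}=-\frac2\pi W(t).
\end{equation}
We introduce a $C^2$ kernel and the associated seminorm on signed measures:
\[
Q(z):=\sum_{n\in\ZZ,\ n\not\equiv2\ (\mathrm{mod}\ 4)}\frac{e^{\ii nz/2}}{(1+n^2)^2},\qquad|\sigma|_Q^2:=\iint Q(z-z')\,\dd\sigma(z)\dd\sigma(z').
\]
The modes in $Q$ are exactly those that are $\pi$-periodic or change sign under translation by $2\pi$. In particular, the convolution $Q*\nu_t$ does not depend on $t$.

\begin{lemma}\label{lem_counter}
For every $W\in\cW$ there is a smooth functional $\Psi_W$ of probability measures on $\RR/4\pi\ZZ$ with the following properties.\smallskip\\
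{\rm(i)} $\|\Psi_W\|_{(r)}\leq C_r\|W\|_{C^{r+1}}$ for all $r\geq0$.\smallskip\\
{\rm(ii)} $|\langle\Psi_W^{(1)}(\nu,\cdot),\sigma\rangle|\leq C\|W\|_{C^3}|\sigma|_Q$ for all $\nu$ and all signed measures $\sigma$.\smallskip\\
{\rm(iii)} For every $t$ we have $\Psi_W(\nu_t)=0$ and, if $Z_1,\dots,Z_k$ are independent with law $\nu_t$,
\[
\mathbf{E}\,\Psi_W\Big(\frac1k\sum_{a=1}^k\delta_{Z_a}\Big)=\begin{cases}W(t)&\text{if }k=1,\\0&\text{if }k\geq2.\end{cases}
\]
\end{lemma}

\begin{proof}
Fix a nonnegative $\psi\in C_c^\infty(0,\pi)$ with $\int\psi=\pi$. For $1\leq i\leq n$, let $\psi_{n,i}$ be the $\pi$-periodic function equal to $n\psi(nz-(i-1)\pi)$ on $[0,\pi]$. For fixed $n$, these functions have mean one, and their supports are disjoint and do not contain $0$. Define
\[
\Psi_W(\nu):=-\frac\pi2\sum_{n\geq0}\frac{(-1)^n(n+1)}{n!}\int W'(z)\cos\Big(\frac{z_0-z}2\Big)\prod_{i=1}^n\psi_{n,i}(z_i-z)\;\dd\nu^{\otimes(n+2)}(z,z_0,\dots,z_n).
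\]

(i) We may replace the $n$-th integrand by its average over the permutations of $z_1,\dots,z_n$. The $n!$ permuted functions have disjoint supports. The derivatives of order at most $r$ of the average are therefore bounded by
\[
C_r\|W\|_{C^{r+1}}(n+2)^{2r}\frac{(n\|\psi\|_\infty)^n}{n!}\leq C_r\|W\|_{C^{r+1}}(n+2)^{2r}(e\|\psi\|_\infty)^n.
\]
A derivative of order at most $r$ with respect to $\nu$ is a sum of at most $(n+2)^r$ terms, obtained by freezing some of the variables. Thanks to the coefficient $(n+1)/n!$, all the resulting series converge.

(ii) In each of the variables $z$ and $z_0$, the integrand changes sign under translation by $2\pi$. In each of the other variables it is $\pi$-periodic. Hence $\Psi_W^{(1)}(\nu,\cdot)$ contains only the modes that appear in $Q$. By (i), its $C^2$ norm is at most $C\|W\|_{C^3}$. We conclude by the Cauchy--Schwarz inequality and Parseval's identity.

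(iii) Integrating in $z_0$ gives $\Psi_W(\nu_t)=0$. For the empirical measure, the $n$-th integral is $k^{-n-2}$ times a sum over indices $(a,a_0,\dots,a_n)$. A term vanishes unless $a,a_1,\dots,a_n$ are distinct. If $a_0\neq a$, replacing $Z_a$ by $Z_a+2\pi$ changes the sign of the term and preserves the law of the sample, so the term has mean zero. There remain $k(k-1)\cdots(k-n)$ terms. Each has mean $\langle W',\nu_t\rangle$, because the $Z_{a_i}$ are uniform modulo $\pi$. By \eqref{read}, the expectation equals
\[
\frac{W(t)}k\sum_{n=0}^{k-1}(n+1)\binom{k-1}n\Big(-\frac1k\Big)^n=\frac{W(t)}k\,\frac{\dd}{\dd x}\Big[x\Big(1-\frac xk\Big)^{k-1}\Big]_{x=1}.
\]
The derivative is $1$ for $k=1$. For $k\geq2$ it is $(1-\frac1k)^{k-1}-\frac{k-1}k(1-\frac1k)^{k-2}=0$.
\end{proof}

\subsection{Construction of the games and characterization}

In this subsection we take
\begin{equation}\label{simple}
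d=1,\qquad T=1,\qquad L(\alpha,x)=\tfrac12\alpha^2,\qquad f=0.
\end{equation}

\begin{proposition}\label{prop_game}
Let $(K_N)$ satisfy {\bf(C1)} and {\bf(C2)}. Then it is realized by a game of the form \eqref{simple} that satisfies {\bf(A)} and whose initial density is an indicator function. If $K_\infty$ is a point, such a game can be chosen to satisfy {\bf(M)}. If $X$ has finite dimension, such a game can be chosen to satisfy {\bf(S)}.
\end{proposition}

\begin{proof}
We refer to the three assertions as the general, the monotone and the smooth case. We use the objects of Proposition \ref{prop_system}, with property (i) in the monotone case and property (ii) in the smooth case.

\smallskip\noindent{\it Step 1: the initial law.}
Choose disjoint intervals $D_j=(x_j-2w_j,x_j+4w_j)\subseteq[0,2]$, $j\in\cJ$. Let $\kappa_j\in C_c^\infty(D_j;[0,1])$ be equal to $1$ on $[x_j-w_j,x_j+3w_j]$, with $\|\kappa_j\|_{C^r}\leq C_rw_j^{-r}$. Let $P_j$ be positive even integers, to be chosen in Step 3, and set $\ell_j:=w_j/(\pi P_j)$. The $j$-th \emph{comb} is the set
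\[
\bigcup_{p=0}^{P_j-1}\big[x_j+2p\pi\ell_j,\;x_j+(2p+1)\pi\ell_j\big]\subseteq[x_j,x_j+2w_j].
\]
It has measure $w_j$, and we denote its barycenter by $\bar x_j$. Let $m_0$ be the Lebesgue measure restricted to the union of all the combs and of $[3,\frac{15}4]$. Define
\[
a_j(x):=(x-\bar x_j)\kappa_j(x),\qquad z_j(x):=(x-x_j)/\ell_j\pmod{4\pi},
\]
and, for a signed measure $\mu$ on $\RR$,
\[
c_j(\mu):=\langle\kappa_j,\mu\rangle,\qquad A_j(\mu):=\langle a_j,\mu\rangle,\qquad[\mu]_j:=z_j\sharp(\kappa_j\mu).
\]
Since $4w_j\leq1$, we have $|A_j(\mu)|\leq c_j(\mu)$ for $\mu\geq0$. Since $Q$ contains the constant mode, we always have $|c_j(\mu)|\leq|[\mu]_j|_Q$.

Call $s\in\RR^{\cJ}$ \emph{admissible} if $|s_j|\leq w_j$ for all $j$. For such $s$, let $y_s$ be the map that translates the $j$-th comb by $s_j$, for every $j$, and fixes $[3,\frac{15}4]$. Set $\mu_s:=y_s\sharp m_0$. The translated $j$-th comb stays in $\{\kappa_j=1\}$ and $P_j$ is even, so
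\begin{equation}\label{translates}
c_j(\mu_s)=w_j,\qquad A_j(\mu_s)=w_js_j,\qquad[\mu_s]_j=w_j\,\nu_{s_j/\ell_j}.
\end{equation}

\smallskip\noindent{\it Step 2: the terms of the coupling.}
For $j\neq l$, set
\[
g^{jl}(x,\mu):=\frac{\pi\ell_j}{2w_l}\,a_j(x)\,\big\langle(W_{jl}^\infty)',[\mu]_l\big\rangle .
\]
This term is linear in $\mu$. By \eqref{read} and \eqref{translates},
\begin{equation}\label{mean1}
g^{jl}_N(x,\mu_s)=-\ell_j\,W_{jl}^\infty(s_l/\ell_l)\,a_j(x)\qquad\text{for all }N\in\cN.
\end{equation}

An \emph{edge} is a triple $e=(j,l,N)$ with $N$ finite and $W_e:=W_{jl}^N-W_{jl}^\infty\neq0$. In particular $j\neq l$. We call $j$ the target of $e$. Fix $\beta\in C_c^\infty((-1,1);[0,1])$ with $\beta(0)=1$ and $|\beta'|\leq2$. For each edge, define
\begin{align*}
p_e&:=(N-1)\,w_l\,(1-w_j-w_l)^{N-2}\geq2^{-N}w_l,\\
R_e(\mu)&:=\beta\Big(N^2\Big(c_l(\mu)-\frac1{N-1}\Big)\Big)\,\Psi_{W_e}\Big(\frac{[\mu]_l}{c_l(\mu)}\Big),\\
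g^e(x,\mu)&:=-\lambda_e\,\beta\big(c_j(\mu)/\eps_e\big)\,R_e(\mu)\,a_j(x).
\end{align*}
The parameters $\eps_e\in(0,1/N]$ and $\lambda_e\in[\ell_j/p_e,2\ell_j/p_e]$ are chosen in Step 3. The first factor of $R_e$ vanishes when $c_l(\mu)\leq1/N$, and there we set $R_e:=0$. We claim that, for all $N'\in\cN$,
\begin{equation}\label{mean2}
g^e_{N'}(x,\mu_s)=\begin{cases}-\lambda_ep_e\,W_e(s_l/\ell_l)\,a_j(x)&\text{if }N'=N,\\0&\text{otherwise.}\end{cases}
\end{equation}
For $N'=\infty$ this follows from $\Psi_{W_e}(\nu_t)=0$. For finite $N'$, condition on the comb, if any, to which each of the $N'-1$ opponents belongs. This fixes $c_j$ and $c_l$. By Lemma \ref{lem_counter}(iii), the conditional mean of $R_e$ vanishes unless exactly one opponent belongs to comb $l$. In that case $c_l=1/(N'-1)$, and the first factor of $R_e$ is $1$ if $N'=N$ and $0$ otherwise. If $N'=N$, the factor $\beta(c_j/\eps_e)$ is $1$ when no opponent belongs to comb $j$ and $0$ otherwise. The probability of exactly one opponent in comb $l$ and none in comb $j$ is $p_e$. This proves \eqref{mean2}.

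In the monotone case only, we attach two more terms to each edge. By Lemma \ref{lem_counter}(i), we have $|R_e|\leq M_e:=C\|W_e\|_{C^1}$ for an absolute constant $C$. By Lemma \ref{lem_counter}(ii) and the chain rule, there is $C_e$ such that
\begin{equation}\label{Rlip}
\Big|\frac{\dd}{\dd u}R_e(\mu+u\sigma)\Big|\leq C_eM_e\,|[\sigma]_l|_Q
\end{equation}
along every segment of probability measures. Set
\[
\eta_e:=\frac{2\ell_jM_e}{p_e}\geq\lambda_eM_e,\qquad U_e(A,c):=\frac{A^2+\eps_e^2}{c+\eps_e},
\]
and define
\begin{align*}
\tilde g^e(x,\mu)&:=12\eta_e\Big[\partial_AU_e\big(A_j(\mu),c_j(\mu)\big)\,a_j(x)+\partial_cU_e\big(A_j(\mu),c_j(\mu)\big)\,\kappa_j(x)\Big],\\
q^e(x,\mu)&:=\eps_e\eta_eC_e^2\,\kappa_l(x)\,\big(Q*[\mu-m_0]_l\big)(z_l(x)).
\end{align*}
For $|A|\leq c$ we have $|\partial_AU_e|\leq2$ and $|\partial_cU_e|\leq1$, whatever the value of $\eps_e$.

\smallskip\noindent{\it Step 3: the parameters.}
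Let $\hat g$ be the sum of all the terms $g^{jl}$, $g^e$ and $\tilde g^e$, let $q:=\sum_eq^e$, and set
\[
g:=\hat g+q.
\]
Outside the monotone case, $\tilde g^e$ and $q^e$ are understood to be zero. Whatever $\eps_e$ and $\lambda_e$ are, the sum of the norms $\sup_\mu\|\cdot\|_{C^2}$ of the terms of $\hat g$, as well as $\sum_e\eta_e$, is at most an absolute constant times
\[
\Sigma:=\sum_j\ell_jw_j^{-2}\sum_lS_{jl}(1)/w_l .
\]
By \eqref{rows}, we can take the $P_j$ so large that
\begin{equation}\label{small}
\Sigma\leq1,\qquad\sup_\mu\|\hat g(\cdot,\mu)\|_{C^2}\leq\tfrac12,\qquad24\sum_e\eta_e\leq1.
\end{equation}
In the smooth case we do this with $\frac12\delta\bar\ell_j\leq\ell_j\leq\delta\bar\ell_j$ for a fixed small $\delta>0$, which is possible by \eqref{scales}.

Next we choose $\eps_e$. In the monotone case we take these numbers so small that $\sum_e\sup_\mu\|q^e(\cdot,\mu)\|_{C^2}<\infty$. Otherwise we take $\eps_e:=1/N$.

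Finally, in the monotone case we set
\[
r_j^N:=24\sum_{e\text{ with target }j}\eta_e\,\mathbf{E}\Big[\frac{c}{c+\eps_e}\Big]\in[0,1],
\]
where $(N-1)c$ is binomial with parameters $N-1$ and $w_j$, and $c=w_j$ if $N=\infty$. Otherwise we set $r_j^N:=0$. For $e=(j,l,N)$ we take $\lambda_e:=(1+r_j^N)\ell_j/p_e$.

Each term of $g$ is continuous, and the series converges in $C^2(\RR)$ uniformly in $\mu$. Hence {\bf(A)} holds.

\smallskip\noindent{\it Step 4: the equilibria.}
Fix $N\in\cN$. For any $\mu$, the function $\hat g_N(\cdot,\mu)$ vanishes outside the intervals $D_j$. On $D_j$ it is a linear combination of $a_j$ and $\kappa_j$, and we denote the coefficient of $a_j$ by $-v_j(\mu)$. The derivative of $\hat g_N(\cdot,\mu)$ is $0$ at $x_j-2w_j$ and $-v_j(\mu)$ on $[x_j-w_j,x_j+3w_j]$. So \eqref{small} shows that $v(\mu)$ is admissible. It also shows that
\[
y\mapsto\hat J_\mu(x,y):=\tfrac12(y-x)^2+\hat g_N(y,\mu)
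\]
is strictly convex. For $m_0$-almost every $x$, the point $y_{v(\mu)}(x)$ is critical for this function, and is therefore its unique minimizer.

Let us compute $v(\mu_s)$ for admissible $s$. Given the combs to which the opponents belong, the conditional mean of $A_j$ is $c_js_j$. Since $\partial_AU_e=2A/(c+\eps_e)$, the terms $\tilde g^e$ contribute $-r_j^Ns_j$ to $v_j(\mu_s)$. We add \eqref{mean1} and \eqref{mean2}, recalling that either all $r_j^N$ or all $W^\infty_{jl}$ vanish. This gives
\begin{equation}\label{response}
v_j(\mu_s)-s_j=(1+r_j^N)\Big(\ell_j\sum_lW_{jl}^N(s_l/\ell_l)-s_j\Big).
\end{equation}

The coupling $q$ is affine in $\mu$, so $q_N=q$. It is monotone, because
\begin{equation}\label{qmon}
\langle q^e(\cdot,\mu')-q^e(\cdot,\mu),\mu'-\mu\rangle=\eps_e\eta_eC_e^2\,|[\mu'-\mu]_l|_Q^2 .
\end{equation}
Moreover $q(\cdot,\mu_s)=0$ for every admissible $s$, by \eqref{translates} and because $Q*\nu_t$ does not depend on $t$.

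Let $m\in\cE_N$. By \eqref{simple}, its paths go at constant speed from $x$ to a point $y(x)$ that minimizes $\hat J_\mu(x,\cdot)+q(\cdot,\mu)$, where $\mu:=y\sharp m_0$. Set $s:=v(\mu)$ and compare $y(x)$ with $y_s(x)$. We obtain
\[
\int\big[\hat J_\mu(x,y(x))-\hat J_\mu(x,y_s(x))\big]\dd m_0(x)\leq-\langle q(\cdot,\mu)-q(\cdot,\mu_s),\mu-\mu_s\rangle\leq0.
\]
Hence $y=y_s$ almost everywhere, $\mu=\mu_s$ and $v(\mu_s)=s$. By \eqref{response}, $t:=(s_j/\ell_j)_j$ solves \eqref{system}.

Conversely, let $t$ solve \eqref{system}. Then $s:=(\ell_jt_j)_j$ is admissible, since $\ell_j|t_j|\leq\ell_j\sum_lS_{jl}(1)\leq w_j\Sigma$. We have $v(\mu_s)=s$ and $q(\cdot,\mu_s)=0$. So the law $m^t$ of the segments from $x$ to $y_s(x)$ belongs to $\cE_N$.

We have shown that $\cE_N=\{m^{\tau(\theta)}\;|\;\theta\in K_N\}$. The map $t\mapsto m^t$ does not depend on $N$, and
\begin{equation}\label{embedding}
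d_1(m^t,m^{t'})\leq\sum_jw_j\ell_j|t_j-t_j'|,\qquad A_j(e_1\sharp m^t)=w_j\ell_jt_j .
\end{equation}
Since $\ell_j|t_j|\leq w_j$ on $\tau(X)$, the map $\theta\mapsto m^{\tau(\theta)}$ is continuous and injective on the compact space $X$. The game therefore realizes $(K_N)$.

\smallskip\noindent{\it Step 5: monotonicity.}
In the monotone case $g^{jl}=0$, so it suffices to prove that $g^e+\tilde g^e+q^e$ is monotone for each edge $e=(j,l,N)$. Consider a segment $\mu_u=\mu+u\sigma$ of probability measures. Write $\alpha:=A_j(\sigma)$, $\xi:=c_j(\sigma)$, $A:=A_j(\mu_u)$, $c:=c_j(\mu_u)$ and $\eps:=\eps_e$. Then $\frac{\dd}{\dd u}\langle\tilde g^e(\cdot,\mu_u),\sigma\rangle$ is $12\eta_e$ times
\[
\frac{\dd^2}{\dd u^2}U_e(A,c)=\frac2{c+\eps}\Big(\alpha-\frac{A\xi}{c+\eps}\Big)^2+\frac{2\eps^2\xi^2}{(c+\eps)^3}\geq0 .
\]
If $c\geq\eps$, the derivative of $\langle g^e(\cdot,\mu_u),\sigma\rangle$ is zero. Suppose that $c<\eps$. Then $\varrho:=A/(c+\eps)$ satisfies $|\varrho|\leq\frac12$, so that $\alpha^2+\xi^2\leq2(\alpha-\varrho\xi)^2+\frac32\xi^2$. It follows that
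\[
\frac{\dd}{\dd u}\langle\tilde g^e(\cdot,\mu_u),\sigma\rangle\geq\frac{12\eta_e}\eps\Big[(\alpha-\varrho\xi)^2+\frac{\xi^2}4\Big]\geq\frac{2\eta_e}\eps(\alpha^2+\xi^2).
\]
On the other hand, \eqref{Rlip} and $\lambda_eM_e\leq\eta_e$ give
\[
\Big|\frac{\dd}{\dd u}\langle g^e(\cdot,\mu_u),\sigma\rangle\Big|\leq\eta_e|\alpha|\Big(\frac{2|\xi|}\eps+C_e|[\sigma]_l|_Q\Big)\leq\frac{2\eta_e}\eps(\alpha^2+\xi^2)+\eps\eta_eC_e^2|[\sigma]_l|_Q^2 .
\]
By \eqref{qmon}, the last term equals $\frac{\dd}{\dd u}\langle q^e(\cdot,\mu_u),\sigma\rangle$. The sum of the three derivatives is thus nonnegative for every $u$. Integrating in $u$ gives {\bf(M)}.

\smallskip\noindent{\it Step 6: smoothness.}
In the smooth case, $g=\sum g^{jl}+\sum g^e$. We estimate the derivatives of $g^e$ by the chain rule and Lemma \ref{lem_counter}(i). Since $\eps_e=1/N$ and $c_l\geq1/N$ on the support of $R_e$, each derivative with respect to the measure costs at most a fixed power of $N$. Each space derivative costs a factor $w_j^{-1}$ or $\ell_l^{-1}$. Moreover $\lambda_e\leq2^N\ell_j/\ell_l$. The terms $g^{jl}$ are estimated directly. Hence
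\[
\|g^{jl}\|_{(r)}+\sum_N\|g^{(j,l,N)}\|_{(r)}\leq C_r\,\ell_j\,w_j^{-r}\,\ell_l^{-r-1}S_{jl}(r+1).
\]
By \eqref{scales} and the choice of $\ell_j$, the right-hand side is summable over $(j,l)$ for every $r$. Thus $g$ is smooth and {\bf(S)} holds.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{main}
Let $(K_N)_{N\in\cN}$ be a configuration.\smallskip\\
{\rm(i)} It is realized by a game satisfying {\bf(A)} if and only if {\bf(C1)} and {\bf(C2)} hold.\smallskip\\
{\rm(ii)} It is realized by a game satisfying {\bf(A)} and {\bf(M)} if and only if {\bf(C1)} holds and $K_\infty$ is a single point.\smallskip\\
{\rm(iii)} It is realized by a game satisfying {\bf(A)} and {\bf(S)} if and only if {\bf(C1)} and {\bf(C2)} hold and $\sup_{N\in\cN}\dim K_N<\infty$.\smallskip\\
In each case the game can be taken of the form \eqref{simple}, with an indicator function as initial density.
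\end{theorem}

\begin{proof}
Necessity follows from Propositions \ref{prop_component} and \ref{prop_dimension}, and from the uniqueness of the mean field equilibrium under {\bf(A)} and {\bf(M)} \cite[Remark 4.5]{FS}. Sufficiency follows from Proposition \ref{prop_game}. Indeed, in (ii) property {\bf(C2)} is a consequence of {\bf(C1)}, and in (iii) the space $X$ has finite dimension by the facts recalled at the end of Section \ref{sect_sets}.
\end{proof}

\begin{corollary}\label{cor}
{\rm(i)} Let $Y_2,Y_3,\dots$ be arbitrary nonempty compact metric spaces. There is a game satisfying {\bf(A)} and {\bf(M)} such that $\cE_N$ is homeomorphic to $Y_N$ for every finite $N$. In particular, under monotonicity the numbers of solutions of $(MFG_N)$, $N\geq2$, can form any sequence of positive integers.\smallskip\\
{\rm(ii)} Assume {\bf(A)}, and suppose that $\cE_N=\{m_N\}$ for all large finite $N$. Then all limit points of $(m_N)$ lie in one component of $\cE_\infty$. In particular, the whole sequence converges if $\cE_\infty$ is countable. Without a condition on $\cE_\infty$ it may diverge, even under {\bf(S)}.\smallskip\\
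{\rm(iii)} Let $\delta_N>0$ tend to zero. There is a game satisfying {\bf(A)} and {\bf(S)} such that $(MFG_N)$ has a unique solution $(u_N,\rho_N)$ for every $N\in\cN$, and $d_1(\rho_N(T),\rho_\infty(T))\geq\delta_N$ for all large finite $N$.
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{main}(ii) in the one-point compactification of the disjoint union of the $Y_N$.

The first two statements of (ii) follow from {\bf(C2)}. For the last one, apply Theorem \ref{main}(iii) with $K_\infty=[-1,1]$ and $K_N=\{(-1)^N\}$.

For (iii), carry out the smooth construction with $I=\{1\}$, $K_\infty=\{0\}$ and $K_N=\{\min(\frac14,\sqrt{\delta_N})\}$. By the second relation in \eqref{embedding}, we have $d_1(\rho_N(T),\rho_\infty(T))\geq w_1\ell_1\sqrt{\delta_N}/\|a_1'\|_\infty\geq\delta_N$ for large $N$.
\end{proof}

\begin{remark}
Theorem \ref{main} remains true if the state dimension $d$ is fixed in advance. It suffices to take the product of $m_0$ with the uniform law on $[0,1]^{d-1}$, to set $L=\frac12|\alpha|^2$, and to let $g$ depend only on the first coordinate of $x$ and the first marginal of $\mu$. The remaining coordinates are then constant along optimal paths.
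\end{remark}

\end{document}
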